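\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}

\title{$\Theta(N\log N)$ Antisymmetry in Fermionic Neural Networks:\\
A Lower Bound for Every Antisymmetrizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fermionic neural network computes a feature vector for each of $N$ electrons and passes these vectors to an antisymmetrizer. The cost of this step has been lowered from $O(N^3)$ with determinants to $O(N^2)$ with pairwise products and $O(N\log N)$ with sorting. In this paper, we prove a lower bound that assumes nothing about the form of the antisymmetrizer. \emph{Every} continuous antisymmetric function of $N$ vectors in $\R^m$, other than zero, requires at least $N\log_2N/(7(m+1))-mN$ multiplications, divisions, square roots and comparisons, even when linear operations are free. Sorting is therefore optimal for every fixed feature width $m$. When the width is unrestricted, the total cost is still $\Omega(N\sqrt{\log N})$, so no antisymmetrizer in this model runs in linear time. We also show that the cost $O(N\log N)$ is compatible with exact universality using continuous approximators.
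\end{abstract}

\section{Introduction}

The accuracy with which molecules and materials can be simulated is limited by the cost of handling many-electron wavefunctions. Variational Monte Carlo (VMC) works with such a wavefunction directly and evaluates it at every sampled configuration. Its reach thus depends on how cheaply one can evaluate a function that changes sign whenever two electrons are exchanged.

\citet{carleo2017} use neural networks as trial wavefunctions. For electrons in real space, FermiNet \citep{pfau2020} and PauliNet \citep{hermann2020} split the task in two. A permutation-equivariant network produces features for each electron, and a determinant turns them into an antisymmetric number with $O(N^3)$ operations. \citet{pang2022} treat the second step as a component to be optimized separately, and replace it by an $O(N^2)$ pairwise product of one or two features per electron. \citet{richter2023} reach $O(N\log N)$ with the sortlet, which is based on sorting. They also identify an obstruction, coming from nodal cells, to the continuous ground-state universality stated by \citet{pang2022}.

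Later work obtains universality with continuous approximators by using several antisymmetric factors \citep{chen2023,ye2024,dym2025,fu2026}. In particular, the exact representation of \citet{ye2024} costs $O(N^2\log^2N)$. For approximation in the Sobolev norms $H^1$ and $H^2$ in up to three dimensions, \citet{carleo2026} show that two fixed complex Vandermonde determinants suffice.

Much less is known about how far the cost can fall. Existing lower bounds count the terms or parameters of a prescribed Ansatz \citep{zweig2022,huang2023,wang2025}, so they say nothing about a new design. The classical bounds of algebraic complexity \citep{strassen1973,baur1983,benor1983} apply to arbitrary algorithms, and they settle the case of one scalar feature per electron. That argument counts $N!$ nodal cells. With two or more features an antisymmetric function can have only two nodal cells, and the argument gives nothing (see Section~\ref{sec:scalar}). Symmetry can be imposed in $O(N)$ operations by sum pooling. To our knowledge, no earlier result excludes an equally cheap way of imposing antisymmetry.

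In this paper, we exclude it. We prove that \emph{every} nonzero continuous antisymmetric function of $N$ vectors of fixed dimension costs $\Omega(N\log N)$ (Theorem~\ref{thm:main}). The function need not be universal or accurate, and the algorithm may branch and use arbitrary real constants. Letting the number of features grow with $N$ cannot bring the cost below order $N\sqrt{\log N}$ (Corollary~\ref{cor:width}). As a complement, we give an $O(N\log N)$ antisymmetrizer that is exactly universal with continuous approximators (Theorem~\ref{thm:upper}).

\section{Preliminary}

We write $x=(x_1,\dots,x_N)\in\R^{dN}$ for a configuration of $N\ge2$ electrons. For a permutation $\pi$ with sign $\sigma(\pi)$, let $x_\pi=(x_{\pi(1)},\dots,x_{\pi(N)})$. A function $\Psi$ is antisymmetric if $\Psi(x_\pi)=\sigma(\pi)\Psi(x)$ for all $\pi$. The same notation is used for any list of $N$ vectors, which we call its \emph{rows}. Logarithms have base $2$, and $|\cdot|$ is the Euclidean norm.

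We consider Ansatz of the form
\begin{equation}
\psi(x)=\cA\big(y_1,\dots,y_N;\,g(x)\big),\qquad y_j=\phi(x_j;\{x_{\setminus j}\})\in\R^m .
\label{eq:ansatz}
\end{equation}
Here the multi-electron function $\phi$ is invariant under permutations of the electrons other than $x_j$, and $g(x)$ is an optional list of symmetric functions. We call $\cA$ an \emph{antisymmetrizer of width $m$} if it is continuous, is antisymmetric in $y$ for every value of $g$, and is not identically zero. A determinant has width $N$. The constructions $\psi'_{\rm pair}$ and $\psi''_{\rm pair}$ of \citet{pang2022} have widths $1$ and $2$, and a sortlet has width $1$. We charge nothing for computing $\phi$ and $g$.

A \emph{program} is a finite algebraic computation tree \citep{benor1983}. Each step applies one of $+,-,\times,\div,\sqrt{\ }$ to inputs, real constants or earlier results, or branches three ways on the sign of such a value, or outputs such a value. On its domain, a program never divides by zero or takes the root of a negative number. Its \emph{cost} is the largest number of steps on a path from the root to a leaf. Its \emph{nonlinear cost} is defined in the same way, except that additions, subtractions, multiplications by constants and outputs are free. A maximum of two numbers, an absolute value or a ReLU takes one nonlinear step.

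\section{$\Theta(N\log N)$ Antisymmetry}

Our lower bound uses two consequences of the antisymmetry of a function $f$. Its modulus $|f|$ is symmetric, and $f(y)=0$ whenever two rows of $y$ coincide. We first review why these facts are enough for width one, and then treat every width.

\subsection{The Scalar Case from \citet{benor1983}}
\label{sec:scalar}

\begin{lemma}
(Component bound by \citet{benor1983}) A program that decides membership in a subset of $\R^N$ with $c$ connected components has cost $\Omega(\log c)-O(N)$.
\end{lemma}

Let $f\ne0$ be antisymmetric, with $m=1$. The set $\{f\neq0\}$ contains a point for each of the $N!$ orderings of the rows. It avoids the hyperplanes $y_i=y_j$ that separate these points. It therefore has at least $N!$ components, and $f$ costs $\Omega(N\log N)$.

For $m\ge2$, rows can move around each other without meeting. Closed-shell ground states of noninteracting spin-polarized fermions in a harmonic well have just two nodal cells \citep{mitas2006}. Nor can one return to the scalar case by placing the rows on a line. A Slater determinant whose orbitals include the constant $1$ and two coordinate functions vanishes at all collinear configurations.

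\subsection{Achieving a Lower Bound with Vector-Valued $\phi$}

We attach to $f$ a set $W$ and count the linearly independent polynomials on $W$ in two ways. A short program forces this number to be small, while antisymmetry forces it to be large.

The tools have well-known precedents. \citet{schonhage1976} replaces Strassen's degree bound by a count of dimensions, and \citet{baur1983} apply the degree bound to gradients. The perturbation in Lemma~\ref{lem:few} is of the kind used in the critical point method \citep{basu2006}. The use of high-order Taylor coefficients is related to the method of multiplicities \citep{dvir2013}. What is specific to our argument is the choice of $W$ and of the point at which we examine it.

Throughout this subsection, $f:\R^{mN}\to\R^q$ is continuous and antisymmetric. The case $q=2$ covers complex values. Let $B=\{|y|\le R\}$ be a ball on which $f$ is not identically zero, and put
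\[
n=mN,\qquad L=\big\lceil N^{1/(m+1)}\big\rceil,\qquad Z=(0,L+1)^n .
\]
Fix $\lambda$ with $\lambda\max_B|f|^2>2R\sqrt n\,(L+1)$. For $z\in\R^n$, define
\begin{equation}
J_z(y)=\langle z,y\rangle+\lambda|f(y)|^2,\qquad h(z)=\max_{y\in B}J_z(y).
\end{equation}
One may think of the row $z_i$ as a force applied to the row $y_i$.

The function $h$ is finite and convex, being a maximum of affine functions. By Alexandrov's theorem, a finite convex function on $\R^n$ has a second-order Taylor expansion at almost every point \citep[Section~6.4]{evans1992}. Let $U$ be the set of points of $Z$ where $h$ has such an expansion. Then $U$ is dense in $Z$.

\begin{lemma}
\label{lem:response}
(Maximizers) The following statements hold.
\begin{enumerate}
\item[(a)] For $z\in Z$, every maximizer of $J_z$ on $B$ has pairwise distinct rows.
\item[(b)] For $z\in U$, there is a unique maximizer $y(z)$. For every permutation $\pi$, we have $z_\pi\in U$ and $y(z_\pi)=y(z)_\pi$.
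\item[(c)] For fixed $z\in U$, we have $|y(z')-y(z)|=O(|z'-z|)$ as $z'\to z$ within $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $Z\times B$ we have $|\langle z,y\rangle|\le R\sqrt n\,(L+1)$. By the choice of $\lambda$, a point with $f(y)=0$ cannot maximize $J_z$. This rules out every point with two equal rows.

(b) A maximizer $y$ of $J_z$ satisfies
\begin{equation}
h(z')\ge J_{z'}(y)=h(z)+\langle z'-z,y\rangle\qquad\text{for all }z'.
\label{eq:subgradient}
\end{equation}
Since $h$ is differentiable at $z\in U$, this forces $y=\nabla h(z)$. The remaining claims follow from $J_{z_\pi}(y_\pi)=J_z(y)$ and the invariance of $B$.

(c) Put $\tilde h(u)=h(u)-h(z)-\langle u-z,y(z)\rangle$. There is a constant $C$ with $0\le\tilde h(u)\le C|u-z|^2$ near $z$. Let $\rho=|z'-z|$ be small and let $e$ be a unit vector. Applying Eq.~\eqref{eq:subgradient} at $z'$ gives
\[
\rho\,\langle e,\,y(z')-y(z)\rangle\le\tilde h(z'+\rho e)-\tilde h(z')\le4C\rho^2 .
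\]
As $e$ is arbitrary, $|y(z')-y(z)|\le4C\rho$.
\end{proof}

We now define
\begin{equation}
W=\{(z,y(z)):z\in U\}\subset\R^{2n}.
\end{equation}
For a subset $V$ of a Euclidean space, let $H_V(r)$ be the dimension of the space of functions on $V$ given by real polynomials of total degree at most $r$. This quantity is subadditive under unions and does not increase under coordinate projections.

\begin{lemma}
\label{lem:few}
(Upper count) Suppose that $f$ is a uniform limit on $B$ of functions computed by programs of nonlinear cost at most $T$. These functions need not be continuous or antisymmetric. Then for every integer $r\ge0$,
\begin{equation}
H_W(r)\le75^T\,5^{n+1}\binom{r+n}{n}.
\label{eq:few}
\end{equation}
\end{lemma}

\begin{proof}
We construct sets that satisfy Eq.~\eqref{eq:few}, and then show that they approximate any finite part of $W$.

\emph{Equations for a path.} Take a program of nonlinear cost at most $T$ that computes a function $\tilde f$ on $B$. It has at most $3^T$ leaves. Fix the path to one leaf. At each nonlinear step with operands $a$ and possibly $b$, introduce at most two new real variables $u,v$ and impose the following equations:
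\[
\begin{array}{ll@{\qquad}ll}
v=a\times b: & v=ab, & \text{branch }a>0: & a=u^2,\ uv=1,\\
v=a\div b: & vb=a,\ ub=1, & \text{branch }a<0: & -a=u^2,\ uv=1,\\
v=\sqrt a: & v^2=a,\ v=u^2, & \text{branch }a=0: & a=0 .
\end{array}
\]
Add one more variable $u_0$ and the equation $|y|^2+u_0^2=R^2$. Let $w\in\R^p$ list $y$ and all the new variables, so that $p\le n+2T+1$.

Every value computed along the path is an affine function of $w$. In particular, the output is an affine function $o(w)$, and all the equations have degree at most two. Let $P(w)\ge0$ be the sum of the squares of their residuals, a polynomial of degree at most four. The real zeros of $P$ project onto exactly those $y\in B$ that follow this path. At each such zero, $o(w)=\tilde f(y)$.

\emph{Critical sets.} For $\varepsilon,\mu>0$, put
\[
E_z(w)=\varepsilon\sum_{j=1}^pw_j^6-\langle z,y\rangle-\lambda|o(w)|^2,\qquad
V=\{(z,w):\nabla_w(E_z+\mu P)=0\}.
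\]
On $V$, each $w_j^5$ equals a polynomial of degree at most three in $(z,w)$. Each substitution of such a relation lowers the total degree of a monomial. Thus every polynomial of degree at most $r$ agrees on $V$ with a combination of monomials $z^\beta w^\alpha$ in which $\sum_j\beta_j\le r$ and all $\alpha_j\le4$. Hence $H_V(r)\le5^p\binom{r+n}{n}$.

Project $V$ to the coordinates $(z,y)$, and let $W'$ be the union of these projections over all leaves. Since $3^T5^{n+2T+1}=75^T5^{n+1}$, the set $W'$ satisfies the bound in Eq.~\eqref{eq:few} for every choice of $\tilde f$, $\varepsilon$ and $\mu$.

\emph{Approximation.} Let $F\subset U$ be finite and let $\tau>0$. We claim that $\tilde f,\varepsilon,\mu$ can be chosen so that, for each $z\in F$, the set $W'$ contains a point $(z,y')$ with $|y'-y(z)|<\tau$.

By compactness of $B$ and uniqueness of the maximizers, there is $\gamma>0$ such that
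\begin{equation}
z\in F,\quad y\in B,\quad J_z(y)\ge h(z)-3\gamma\quad\Longrightarrow\quad|y-y(z)|<\tau .
\label{eq:near}
\end{equation}
Choose $\tilde f$ with $\lambda\big||\tilde f|^2-|f|^2\big|\le\gamma$ on $B$. For each $z\in F$, use the path followed by the input $y(z)$, and pick a zero $w^z$ of its polynomial $P$ that projects to $y(z)$. Choose $\varepsilon$ so that $\varepsilon\sum_j(w^z_j)^6\le\gamma$ for all $z\in F$. Then $E_z(w^z)\le2\gamma-h(z)$.

Since $E_z(w)\to\infty$ as $|w|\to\infty$, the function $E_z+\mu P$ has a global minimizer $w^\mu$. We have $(z,w^\mu)\in V$ and
\[
E_z(w^\mu)+\mu P(w^\mu)\le E_z(w^z)\le2\gamma-h(z).
\]
As $\mu\to\infty$, the points $w^\mu$ therefore stay bounded and $P(w^\mu)\to0$. Any limit point $\bar w$ is a zero of $P$ with $E_z(\bar w)\le2\gamma-h(z)$. Its projection $\bar y$ lies in $B$ and satisfies
\[
J_z(\bar y)\ge\langle z,\bar y\rangle+\lambda|\tilde f(\bar y)|^2-\gamma\ge-E_z(\bar w)-\gamma\ge h(z)-3\gamma .
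\]
By Eq.~\eqref{eq:near}, the projection of $w^\mu$ is within $\tau$ of $y(z)$ for all large $\mu$. Since $F$ is finite, one value of $\mu$ works for every $z\in F$. This proves the claim.

Finally, let $k=H_W(r)$. There are $k$ points of $W$ and $k$ polynomials of degree at most $r$ whose evaluation matrix is nonsingular. The matrix stays nonsingular when the points are moved slightly, and by the claim they can all be moved into one set $W'$. Hence $k\le H_{W'}(r)$.
\end{proof}

For the opposite estimate we need an elementary fact about interpolation. The \emph{$s$-jet} of a polynomial at a point is its Taylor polynomial of total order $s$ at that point.

\begin{lemma}
\label{lem:grid}
(Interpolation on a grid) Let $G=G_1\times\dots\times G_n$, where each $G_j\subset\R$ is nonempty and has at most $L$ elements. Any assignment of $s$-jets to the points of $G$ is realized by a polynomial of degree at most $L(s+n)$.
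\end{lemma}

\begin{proof}
Some polynomial realizes the jets, by the Chinese remainder theorem. Put $u_j(t)=\prod_{c\in G_j}(t-c)$, and expand this polynomial in the basis
\[
\prod_{j=1}^nt_j^{a_j}u_j(t_j)^{b_j},\qquad0\le a_j<|G_j|,\quad b_j\ge0 .
\]
The terms with $\sum_jb_j>s$ have zero $s$-jet at every point of $G$ and can be deleted. The other terms have degree at most $nL+Ls$.
\end{proof}

The next lemma is the central step. We apply equal forces to whole groups of rows, taking the forces from a small grid. Antisymmetry prevents the rows in a group from responding equally. This produces $N!$ distinct points on which interpolation has unusually low degree.

\begin{lemma}
\label{lem:many}
(Lower count) For every integer $s\ge0$,
\begin{equation}
H_W\big(2L(s+n)\big)\ge N!\binom{s+n}{n}.
\label{eq:many}
\end{equation}
\end{lemma}

\begin{proof}
Put $r=2L(s+n)$. Since $L^{m+1}\ge N$, we can choose $z^*\in Z$ whose rows lie in $\{1,\dots,L\}^m$, with no vector used more than $L$ times. Take $z^{(k)}\in U$ tending to $z^*$. After passing to a subsequence, $y(z^{(k)})$ converges to some $y^*\in B$. By continuity, $y^*$ maximizes $J_{z^*}$, so its rows are distinct by Lemma~\ref{lem:response}(a). The $N!$ points $(z^*_\pi,y^*_\pi)$ are therefore distinct.

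We first show that polynomials of degree at most $r$ realize arbitrary $s$-jets at these points. Fix $\pi$. If $z^*_{\pi'}=z^*_\pi$, then the $i$-th row of $y^*_{\pi'}$ belongs to
\[
\{y^*_j:z^*_j=z^*_{\pi(i)}\},
\]
a set of at most $L$ vectors. Hence all such $y^*_{\pi'}$ lie in one grid $G^\pi\subset\R^n$ with at most $L$ values in each coordinate.

Consider a monomial $(z-z^*_\pi)^\alpha(y-y^*_\pi)^\beta$ of degree at most $s$. Lemma~\ref{lem:grid} gives a polynomial $Q_1(z)$ with $s$-jet $(z-z^*_\pi)^\alpha$ at $z^*_\pi$ and zero $s$-jet at the other points of $\{1,\dots,L\}^n$. It also gives $Q_2(y)$ with $s$-jet $(y-y^*_\pi)^\beta$ at $y^*_\pi$ and zero $s$-jet at the other points of $G^\pi$. The product $Q_1Q_2$ has degree at most $r$, and its $s$-jet at $(z^*_\pi,y^*_\pi)$ is the chosen monomial. At $(z^*_{\pi'},y^*_{\pi'})$ with $\pi'\ne\pi$, its $s$-jet is zero: this is ensured by $Q_1$ if $z^*_{\pi'}\ne z^*_\pi$, and by $Q_2$ otherwise. Linear combinations of these products realize all jets.

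For any $(z,y)\in\R^{2n}$, consider the linear map that sends a polynomial of degree at most $r$ to its Taylor coefficients of order at most $s$ at the points $(z_\pi,y_\pi)$. Its matrix depends continuously on $(z,y)$, and we have shown that it is surjective at $(z^*,y^*)$. It is thus surjective at $(\bar z,\bar y)=(z^{(k)},y(z^{(k)}))$ for some large $k$, which may depend on $s$.

Let $\mathcal Q$ be the space of polynomials of degree at most $r$ whose $s$-jet at each point $(\bar z_\pi,\bar y_\pi)$ does not involve $y$. Write these jets as $q_\pi(z-\bar z_\pi)$. By surjectivity, the map $Q\mapsto(q_\pi)_\pi$ on $\mathcal Q$ has rank $N!\binom{s+n}{n}$.

Suppose that $Q\in\mathcal Q$ vanishes on $W$. By Lemma~\ref{lem:response}(b), we have $\bar z_\pi\in U$ and $\bar y_\pi=y(\bar z_\pi)$. Taylor's formula and Lemma~\ref{lem:response}(c) then give
\[
0=Q(z,y(z))=q_\pi(z-\bar z_\pi)+O\big(|z-\bar z_\pi|^{s+1}\big)
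\qquad\text{as }z\to\bar z_\pi\text{ within }U .
\]
Since $U$ is dense in $Z$, the estimate $q_\pi(u)=O(|u|^{s+1})$ holds for all small $u$. As $\deg q_\pi\le s$, it follows that $q_\pi=0$ for every $\pi$. The map $Q\mapsto(q_\pi)_\pi$ therefore factors through restriction to $W$, and its rank is at most $H_W(r)$.
\end{proof}

Comparing the two counts gives our main result.

\begin{theorem}
\label{thm:main}
(Cost of antisymmetry) Let $N\ge2$ and $m\ge1$, and let $f:\R^{mN}\to\R^q$ be continuous, antisymmetric and not identically zero. Every program that computes $f$ has nonlinear cost
\begin{equation}
T\ \ge\ \frac{N\log N}{7(m+1)}-mN .
\label{eq:main}
\end{equation}
The same bound holds if $f$ is merely a uniform limit of functions of nonlinear cost at most $T$, on a closed ball about the origin on which $f$ is not identically zero.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:few} and~\ref{lem:many} give, for every $s$,
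\[
N!\binom{s+n}{n}\le75^T\,5^{n+1}\binom{2L(s+n)+n}{n}.
\]
Divide by $\binom{s+n}{n}$ and let $s\to\infty$. We obtain $N!\le75^T\,5^{n+1}(2L)^n$. Now use $n=mN$, $N!\ge(N/e)^N$ and $L\le2N^{1/(m+1)}$ to get
\[
N^{N/(m+1)}\le75^T\cdot5e^N\cdot20^{mN}\le2^{7T+7mN}.
\]
The last step uses $5\le\sqrt5^{\,N}$ and $20\sqrt5\,e<128$. Taking logarithms proves Eq.~\eqref{eq:main}.
\end{proof}

Eq.~\eqref{eq:main} weakens as $m$ grows. However, a cheap program cannot read many features per electron, and this yields a bound for all widths.

\begin{corollary}
\label{cor:width}
(No linear-time antisymmetrizer) There is an absolute constant $c>0$ such that, for all $N\ge2$ and $m\ge1$, every antisymmetrizer of width $m$ has cost at least
\[
\frac{c\,N\log N}{\min\{m,\sqrt{\log N}\}} .
\]
\end{corollary}

\begin{proof}
Let a program of cost $T$ compute $\cA$. Fix $g$ and $y^0$ such that $f=\cA(\,\cdot\,;g)$ satisfies $f(y^0)\ne0$. The path followed by $y^0$ reads at most $2T$ input coordinates. Every input that agrees with $y^0$ on these coordinates gives the same output. At most one row is entirely unread, because two unread rows could be made equal. Thus $T\ge(N-1)/2$, and by decreasing $c$ we may assume that $N$ is large.

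Put $k=\lceil4T/N\rceil$ and $N'=\lceil N/2\rceil$. There are $N'$ rows in each of which the path reads at most $k$ coordinates. Let $M\in\R^{m\times k}$ have entries $M_{ab}=a^{b-1}$, so that any $k$ or fewer rows of $M$ are linearly independent. Substitute $y_i=Mu_i$ with $u_i\in\R^k$ in the chosen $N'$ rows, and fix the other rows at their values in $y^0$.

The resulting function of $u$ is continuous and antisymmetric. It is nonzero, since each $u_i$ can be chosen to reproduce the coordinates of $y^0_i$ that were read. Its nonlinear cost is at most $T$, since the substitution is linear. Theorem~\ref{thm:main} gives
\[
\frac{kN'}{2}\ \ge\ T\ \ge\ \frac{N'\log N'}{14k}-kN' .
\]
Hence $k^2\ge(\log N')/21$, and $T\ge(k-1)N/4=\Omega(N\sqrt{\log N})$. This proves the corollary when $m>\sqrt{\log N}/6$. For smaller $m$, Eq.~\eqref{eq:main} gives $T\ge(\frac1{14}-\frac1{36})N\log N/m$ directly.
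\end{proof}

\textbf{Connection with other Ansatz.} Theorem~\ref{thm:main} can be applied with $m=d$ to the wavefunction itself, without assuming Eq.~\eqref{eq:ansatz}. Consider a network of any depth and connectivity, built from affine maps and from ReLU, product, quotient and square-root units. If it computes a nonzero continuous antisymmetric function in fixed dimension $d$, then it has $\Omega(N\log N)$ nonlinear units. Likewise, every nonzero antisymmetric polynomial in $N$ vectors of fixed dimension needs $\Omega(N\log N)$ multiplications in an arithmetic circuit. This includes all nonzero sums of Slater determinants or Pfaffians with polynomial entries.

\textbf{Extension to spin and other statistics.} For electrons with spin, fix the positions in the smaller spin group and apply the results to the remaining $N/2$ or more electrons. The proofs use only that $|f|$ is symmetric and vanishes at collisions. They therefore apply to hard-core bosons as well.

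\subsection{Achieving Universality at the Optimal Cost}

The sortlet shows that the order $N\log N$ in Theorem~\ref{thm:main} is attained for every fixed width. We now show that it is also attained by a universal antisymmetrizer. The construction combines shifted grids \citep{hochbaum1985}, the Jordan--Wigner sign of a lattice configuration \citep[see][]{fu2026}, and the idea of damping a sorting sign where it jumps \citep{richter2023,dym2025}. The dimension $d$ is fixed.

For $y\in\R^{dN}$, let $\delta(y)=\min_{i<j}\|y_i-y_j\|_\infty$. When $\delta=\delta(y)>0$, define a compressed configuration $\hat y$ by
\[
\hat y_i^a=\frac2\delta\,\operatorname{length}\Big((-\infty,y_i^a]\cap\bigcup_j[y_j^a,y_j^a+\delta]\Big),\qquad a=1,\dots,d .
\]
In each coordinate, this moves the smallest value to zero and replaces each consecutive gap $\gamma$ by $2\min\{\gamma/\delta,1\}$. The map $y\mapsto\hat y$ is continuous and equivariant on $\{\delta>0\}$, with values in $[0,2N]^{dN}$. Gaps that sum to at least $\delta$ become gaps that sum to at least $2$, so $\delta(\hat y)\ge2$.

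Put $K=dN+1$. For $k=0,\dots,K-1$, the cells $c_i^k=\lfloor\hat y_i-k/K\rfloor\in\mathbb Z^d$, computed coordinatewise, are distinct. Let $\sigma_k$ be the sign of the permutation that sorts $c_1^k,\dots,c_N^k$ lexicographically, and set
\[
\omega_k=\min\Big\{1,\ 2K\min_{i,a}\operatorname{dist}\big(\hat y_i^a-k/K,\ \mathbb Z\big)\Big\},\qquad
\eta_k(y)=\delta(y)\,\omega_k\,\sigma_k .
\]
Let $\eta_k(y)=0$ when $\delta(y)=0$. We define
\begin{equation}
\cA_{\rm grid}(y;g)=\sum_{k=0}^{K-1}g_k\,\eta_k(y).
\end{equation}

\begin{lemma}
\label{lem:sweep}
(Antisymmetry and cost) Each $\eta_k$ is continuous and antisymmetric, and $\max_k|\eta_k|=\delta$. All $K$ values can be computed together with $O(N\log N)$ operations.
\end{lemma}

\begin{proof}
The functions $\delta$ and $\omega_k$ are symmetric, while $\sigma_k$ is antisymmetric. The sign $\sigma_k$ is locally constant wherever $\omega_k>0$, and $|\eta_k|\le\delta$. This gives continuity. Each of the $dN$ numbers $\hat y_i^a$ is at distance less than $1/(2K)$ from at most one point of $K^{-1}\mathbb Z$. It therefore lowers at most one $\omega_k$ below $1$. Since $K>dN$, some $\omega_k$ equals $1$.

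We compute $\delta$ by the $O(N\log N)$ nearest-neighbor algorithm of \citet{vaidya1989}, and $\hat y$ by sorting. Binary search finds each integer $\lfloor K\hat y_i^a\rfloor$ with $O(\log N)$ comparisons. These integers determine all the cells, and one pass over the coordinates then gives all the $\omega_k$.

It remains to compute the signs. As $k$ runs from $0$ to $K-1$, each coordinate of $c_i^k$ decreases at most once, by one. So there are at most $dN$ moves in total, and row $i$ stays in $C_i=\lfloor\hat y_i\rfloor-\{0,1\}^d$. The sets $C_i$ are disjoint because $\delta(\hat y)\ge2$. Sort their union lexicographically, and store the current occupation numbers in a balanced binary tree of partial sums. Find $\sigma_0$ by sorting, and perform the moves one at a time in order of $k$. A move multiplies the sign by $(-1)^b$, where $b$ is the number of occupied cells strictly between its endpoints in the lexicographic order. Finding $b$ and updating the tree take $O(\log N)$ operations.
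\end{proof}

\begin{theorem}
\label{thm:upper}
(Continuous universality) For every continuous antisymmetric $\Psi:\R^{dN}\to\R$, there are a continuous multi-electron function $\phi$ with values in $\R^d$ and continuous symmetric functions $g_0,\dots,g_{K-1}$ such that Eq.~\eqref{eq:ansatz} with $\cA=\cA_{\rm grid}$ gives $\psi(x)=\Psi(x)$ for all $x$.
\end{theorem}

\begin{proof}
If $\Psi(x)\ne0$, then $\delta(x)>0$, and we set
\[
y_j=|\Psi(x)|^{1/2}\,\hat x_j,\qquad g_k(x)=\frac{\Psi(x)\,\eta_k(y)}{\sum_l\eta_l(y)^2}.
\]
The choice of $g_k$ follows the normalization of \citet{ye2024}. If $\Psi(x)=0$, we set $y=0$ and $g=0$.

The map $x\mapsto y$ is equivariant, and it is continuous because $\hat x$ is bounded. It thus defines a continuous $\phi$. Where $\Psi(x)\ne0$, we have $\delta(y)\ge2|\Psi(x)|^{1/2}$. By Lemma~\ref{lem:sweep}, the denominator of $g_k$ is then positive and $|g_k|\le|\Psi|/\delta(y)\le|\Psi|^{1/2}$. Hence $g_k$ is continuous everywhere. It is symmetric because $\Psi$ and $\eta_k$ are both antisymmetric. Finally, $\sum_kg_k\eta_k(y)=\Psi(x)$ by construction.
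\end{proof}

\textbf{Computational complexity of universal antisymmetry.} For every fixed width $m\ge d$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that the least cost of an antisymmetrizer is $\Theta(N\log N)$, whether or not continuous universality is required. Table~\ref{tab:cost} places these bounds next to earlier constructions.

\begin{table}[ht]
\centering
\caption{Cost of the antisymmetrizer in Eq.~\eqref{eq:ansatz}. The last column gives the kind of approximator with which exact representation is established in the cited work.}
\label{tab:cost}
\smallskip
\begin{tabular}{llll}
\toprule
Antisymmetrizer & Width & Cost & Approximators\\
\midrule
Determinant \citep{pfau2020} & $N$ & $O(N^3)$ & discontinuous\\
Pairwise product \citep{pang2022} & $1$ or $2$ & $O(N^2)$ & discontinuous\\
Sortlet \citep{richter2023} & $1$ & $O(N\log N)$ & discontinuous\\
Vandermonde sum \citep{ye2024} & $d$ & $O(N^2\log^2N)$ & continuous\\
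$\cA_{\rm grid}$ (Theorem~\ref{thm:upper}) & $d$ & $O(N\log N)$ & continuous\\
\midrule
Any (Theorem~\ref{thm:main}) & fixed & $\Omega(N\log N)$ & \\
Any (Corollary~\ref{cor:width}) & any & $\Omega(N\sqrt{\log N})$ & \\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper proves that antisymmetry has an unavoidable superlinear cost in the algebraic computation model. With a fixed number of features per electron, every nonzero continuous antisymmetric function needs $\Omega(N\log N)$ nonlinear operations, however powerful the network that supplies the features. The sequence of improvements from determinants to pairwise products to sorting has therefore reached the optimal order at fixed width. Exact universality with continuous approximators is available at the same order.

The results have limitations. The lower bound is asymptotic, and its constants are too weak to constrain calculations of practical size. It allows arbitrary operations inside $\phi$ and $g$, but it does not cover transcendental operations inside the antisymmetrizer, discontinuous antisymmetrizers, or a fixed tolerance for violating antisymmetry. Theorem~\ref{thm:upper} does not bound the size of the networks needed to learn $\phi$ and $g$. Finally, when the width grows with $N$, a gap remains between $N\sqrt{\log N}$ and $N\log N$.

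\end{document}
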